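\documentclass[12pt,a4paper]{article}
\usepackage{amsthm,amsfonts,amsmath,amssymb,fullpage,enumerate}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem*{rem*}{Remark}
\theoremstyle{plain}
\newtheorem{thm}[defn]{Theorem}
\newtheorem{lem}[defn]{Lemma}
\newcommand{\M}{\mathcal{M}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\Mix}{\mathrm{Mix}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{On the limits of systematic scan for sampling\\ $H$-colourings of the directed path}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pedersen proved that, for every fixed undirected graph $H$, a systematic scan
with heat-bath moves on blocks of constant size samples $H$-colourings of the
$n$-vertex path in $O(\log n)$ scans. We determine how much of this survives
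when $H$ is a fixed directed graph containing a directed cycle. On each
ergodic class, the $O(\log n)$ bound holds exactly when a certain poset
attached to $H$ has one element. In every other case we prove a lower bound
for all heat-bath scans that use bounded blocks and update each site boundedly
often, and we give a scan that attains it in any order. The optimal number of
scans is then of order $n$, $n^2$ or $n^2\log n$, or of order $n^k/\log n$,
$n^k$ or $n^k\log n$ for an integer $k\ge3$, or it is $e^{\Theta(n)}$. All of
these occur, and seven colours suffice for $n^3/\log n$. They all occur for
undirected $H$ too, if the path is replaced by a chain of copies of one fixed
graph.
\end{abstract}

\section{Introduction}

Let $H=(C,E)$ be a fixed directed graph, with loops allowed, on a set $C$ of
$q$ \emph{colours}. An \emph{$H$-colouring} of the directed path with
\emph{sites} $1,\dots,n$ is a sequence $x\in C^n$ with $(x_i,x_{i+1})\in E$
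for all $i<n$. If $E$ is symmetric these are the usual $H$-colourings of the
path, such as independent sets and proper colourings. Without symmetry they
describe, after recoding, every translation-invariant system of hard
constraints of finite range in one dimension. For example, if $E$ is a partial
order then the $H$-colourings are the weakly increasing sequences.

A \emph{systematic scan} samples an $H$-colouring by going through a fixed list
of blocks of sites and resampling each block in turn. For undirected $H$, Dyer,
Goldberg and Jerrum~\cite{DGJ} showed that single-site dynamics on the path
mixes in polynomial time, and that single-site scan needs $\Theta(n^2\log n)$
scans for proper $3$-colourings. Pedersen~\cite{Ped} showed that such slowness
is always cured by larger blocks: for every undirected $H$, some constant block
size gives $O(\log n)$ scans. Recently Blanca and Rafid~\cite{BR} obtained
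$O(\log n)$ scans in any order for a wide class of systems, assuming
approximate tensorisation of entropy. In the other direction, Hayes and
Sinclair~\cite{HS} proved a general lower bound of $\Omega(n\log n)$ random
updates. Cooper, Dyer and Frieze~\cite{CDF} proved exponential lower bounds for
all constant block sizes, but on regular graphs that are far from paths.

Pedersen's theorem might suggest that large blocks always suffice in one
dimension. In this paper we show that the theorem depends on the symmetry of
$H$, and we find what replaces it in general. A colouring passes through a
sequence of \emph{phases}, and under any scan the lengths of these phases
perform a random walk on the lattice points of a simplicial complex. The mixing
time is decided by the way in which the faces of this complex are glued
together. One consequence is that the optimal mixing time can be of order
$n^2\log n$ or $n^3/\log n$, but never $n^2/\log n$, $n^{5/2}$ or $n^3\log^2n$.

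The closest earlier work on the geometric side concerns glued spaces. Two
copies of $\mathbb{R}^d$ joined by a neck have Poincar\'e constant of order
$n^2\log n$ at scale $n$ if $d=2$, and $n^d$ if $d\ge3$; see Grigor'yan,
Ishiwata and Saloff-Coste~\cite{GIS}. Our simplest examples are discrete
versions of these. Pivarski~\cite{Piv} treats complexes of one dimension glued
in codimension one. We need arbitrary complexes, together with a drift, and we
need the total variation mixing time of a non-reversible chain up to a constant
factor. We know of no earlier classification of this kind for block dynamics.

Section~\ref{sec:lattice} relates colourings to lattice points. The lower
bounds are proved in Section~\ref{sec:lower} and the upper bounds in
Section~\ref{sec:upper}. Section~\ref{sec:examples} contains the examples.

\subsection{Preliminaries and statement of results}

We assume throughout that $H$ contains a directed cycle (possibly a loop) and
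that $n$ is large. Let $A$ be the adjacency matrix of $H$. The zero patterns of
the powers of $A$ form a finite semigroup, so there is $p\ge1$ such that
$A^p,A^{2p},A^{3p},\dots$ all have the same zero pattern. Write $u\preceq v$ if
$A^p(u,v)>0$. This relation is transitive. A colour $u$ is \emph{recurrent} if
$u\preceq u$, and \emph{transient} otherwise. Looking at every $p$-th colour on
a walk of length $qp$ shows that
\begin{equation}\label{eq:between}
u\preceq v\quad\Longrightarrow\quad u\preceq z\preceq v
\text{ for some recurrent colour }z .
\end{equation}
A \emph{phase} is a class of recurrent colours under the equivalence
$u\preceq v\preceq u$. The phases are partially ordered by $\preceq$. The
\emph{level} of a phase $K$ is the spectral radius of the positive matrix
$A^p|_{K\times K}$. Replacing $p$ by a multiple changes neither the poset nor
the order of the levels. We call a poset \emph{connected} if its comparability
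graph is connected.

In any $H$-colouring, all but at most $q$ of the colours
$x_1,x_{1+p},x_{1+2p},\dots$ are recurrent, and their phases form a chain. This
chain lies in one connected component of the poset, and no move on a bounded
number of sites can change the component. We therefore fix a component $\PP$,
let $\Omega$ be the corresponding set of $H$-colourings, and let $\pi$ be the
uniform distribution on $\Omega$. For undirected bipartite $H$ this is the
splitting of the state space used in \cite{DGJ,Ped}.

A \emph{heat-bath move} on a set of sites resamples their colours from $\pi$,
conditioned on all other colours. The mixing time $\Mix(\M)$ of a chain $\M$ is
the least $t\ge1$ such that, from every initial state, the distribution after
$t$ steps is within total variation distance $1/4$ of $\pi$.

\begin{defn}
An \emph{$\ell$-bounded scan} is a Markov chain on $\Omega$ in which one step,
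called a scan, performs heat-bath moves on a fixed list of blocks. Each block
is a set of at most $\ell$ sites, not necessarily consecutive, and each site
lies in at most $\ell$ entries of the list.
\end{defn}

\begin{defn}
Let $b$ be a multiple of $p$. The \emph{skeleton} consists of the sites
$1,1+b,\dots,1+(N-1)b$, where $N=\lceil n/b\rceil$. Let $\Theta_i$ be the set
of sites strictly between the $(i-1)$-th and $(i+1)$-th skeleton sites,
extending to the end of the path if one of these is missing. We let $\M_b$ be
the scan on $\Theta_1,\dots,\Theta_N$, taken in an arbitrary fixed order. It is
$2b$-bounded.
\end{defn}

A chain in $\PP$ is \emph{flat of level $r$} if all its members have level $r$.
It is \emph{absorbing} if some phase of level greater than $r$ is comparable
with all its members. We distinguish four cases.
\begin{enumerate}[(a)]
\item $\PP$ has one element.
\item Neither (a) nor (d) holds, and every flat chain with at least two members
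is absorbing.
\item Case (d) does not hold, and some flat chain with at least two members is
not absorbing.
\item For some level $r$, the phases of level at least $r$ form a disconnected
poset.
\end{enumerate}

In case (c) we attach to each level $r$ a simplicial complex $X_r$ with a
distinguished face, its \emph{root}. If $r$ is the highest level, the faces are
the flat chains of level $r$, and the root is a largest one. Otherwise take a
set $Z$ of $q+1$ new vertices as the root. The faces are then the flat chains
of level $r$, together with all sets $\sigma\cup Z'$ where $Z'\subseteq Z$ and
$\sigma$ is empty or an absorbing flat chain of level $r$. Since (d) fails,
each $X_r$ is connected.

We write $|\sigma|$ for the number of vertices of a face. The \emph{link} of a
face $\tau$ is the graph on the vertices $K\notin\tau$ for which
$\tau\cup\{K\}$ is a face, with $K,K'$ adjacent if $\tau\cup\{K,K'\}$ is a
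face. The following table, in which $j\ge1$, defines graphs
$\Gamma_0,\Gamma_1,\dots$ on the faces of $X_r$ and increasing
\emph{capacities} $\kappa_0,\kappa_1,\dots$.

\begin{center}
\begin{tabular}{c|c|p{7.3cm}|c}
$i$ & vertices of $\Gamma_i$ & $\sigma$ and $\sigma'$ are adjacent if & $\kappa_i$\\\hline
$0$ & $|\sigma|\ge2$ & $\sigma\cap\sigma'\neq\emptyset$ & $1/n$\\
$3j-2$ & $|\sigma|\ge j+2$ & $|\sigma\cap\sigma'|\ge j$ & $n^{j-1}/\log n$\\
$3j-1$ & $|\sigma|\ge j+2$ & $|\sigma\cap\sigma'|\ge j+1$, or
$|\sigma\cap\sigma'|\ge j$ and both faces have size at least $j+3$ & $n^{j-1}$\\
$3j$ & $|\sigma|\ge j+3$ & for some $\tau\subseteq\sigma\cap\sigma'$ of size
$j$, the sets $\sigma\setminus\tau$ and $\sigma'\setminus\tau$ lie in one
component of the link of $\tau$ & $n^{j-1}\log n$
\end{tabular}
\end{center}

Observe that two vertices of $\Gamma_i$ are adjacent whenever one contains the
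other.

\begin{defn}
A \emph{bottleneck} is a pair $(\sigma,i)$ such that $\sigma$ is a flat chain,
of any level, which is a vertex of $\Gamma_i$ outside the component of the
root. Since $\Gamma_0$ is connected, $i\ge1$. We let $T(n)$ be the maximum of
$n^2$ and of $n^{|\sigma|-1}/\kappa_{i-1}$ over all bottlenecks.
\end{defn}

Reading off the possible values from the table shows that $T(n)$ is one of
\begin{equation}\label{eq:list}
n^2,\qquad n^2\log n,\qquad n^k/\log n,\qquad n^k,\qquad n^k\log n
\qquad(k=3,4,\dots).
\end{equation}
Our main result is the following lower bound.

\begin{thm}\label{thm:lower}
Fix $H$, $\PP$ and $\ell$. Every $\ell$-bounded scan has mixing time
$\Omega(n)$ in case (b), $\Omega(T(n))$ in case (c), and $e^{\Omega(n)}$ in
case (d). The implied constants depend only on $H$ and $\ell$.
\end{thm}

\begin{thm}\label{thm:upper}
Fix $H$, $\PP$ and a sufficiently large multiple $b$ of $p$. For any order of
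the blocks, $\Mix(\M_b)$ is $O(\log n)$ in case (a), $O(n)$ in case (b),
$O(T(n))$ in case (c), and $e^{O(n)}$ in case (d). The implied constants depend
only on $H$ and $b$.
\end{thm}

\begin{rem*}
If $H$ is undirected then $\preceq$ is symmetric, so we are in case (a). The
bound in that case is essentially Pedersen's, and we include it to complete the
classification. We claim no lower bound in case (a), where a single scan is
sometimes enough. In case (d) we do not determine the constant in the exponent.
\end{rem*}

Say that a sampling problem has \emph{optimal order} $t(n)$ if, for each fixed
$\ell$, all $\ell$-bounded scans need $\Omega(t(n))$ scans, and for some fixed
$\ell$ an $\ell$-bounded scan needs only $O(t(n))$. Optimal order
$e^{\Theta(n)}$ is defined in the same way. These definitions also make sense
for colourings of graphs other than the path.

\begin{thm}\label{thm:examples}
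Each function in \eqref{eq:list}, as well as $n$ and $e^{\Theta(n)}$, is the
optimal order for the $H$-colourings of the directed path, for some $H$ whose
poset of phases is connected. Moreover, there is an undirected graph $J$ with
two terminals such that each of these is the optimal order for the
$H'$-colourings of $G_n$, for some undirected graph $H'$. Here $G_n$ consists
of $n-1$ copies of $J$ joined end to end at their terminals.
\end{thm}

\subsection{Review of proof techniques}

We write $f\lesssim g$ if $f\le cg$ for a constant $c$ depending only on $H$,
$b$ and $\ell$, and $f\asymp g$ if also $g\lesssim f$. Note that $N\asymp n$.

\subsubsection{Products of projections}

A heat-bath move is an orthogonal projection $P_k$ in $L^2$ of the stationary
distribution. Let $S$ be the product of the moves of a scan, in any order, and
put $\EE(F)=\sum_k\|F-P_kF\|^2$. The first inequality in the next proof is
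familiar from quantum union bounds \cite{Sen,Gao}.

\begin{lem}\label{lem:test}
For every scan $\M$ and every function $F$ we have
$\Var_\pi F\le16\,\Mix(\M)\,\EE(F)$, provided that $\Mix(\M)$ is finite.
\end{lem}
\begin{proof}
The two terms in $F-P_kG=(F-P_kF)+P_k(F-G)$ are orthogonal, so
$\|F-P_kG\|^2\le\|F-P_kF\|^2+\|F-G\|^2$. By induction
$\|F-S^tF\|^2\le t\EE(F)$. At time $t=4\Mix(\M)$ the total variation distance
is at most $1/16$. Hence $S^t-\pi$ has norm at most $1/8$ on $L^\infty$ and at
most $2$ on $L^1$, and so at most $1/2$ on $L^2$. If $F$ has mean zero, this
gives $\|F-S^tF\|\ge\|F\|/2$.
\end{proof}

For upper bounds we use the detectability lemma in the following form; see
also~\cite{BR}.

\begin{lem}[Anshu, Arad and Vidick {\cite[Lemma 2]{AAV}}]\label{lem:DL}
If each $P_k$ commutes with all but at most $g$ of the others, then
$\EE(SF)\le g^2(\|F\|^2-\|SF\|^2)$ for every $F$.
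\end{lem}

\subsubsection{Inequalities on grids}

Let $Q=\{0,\dots,R\}^d$ with $R\ge2$. For a function $f$ on $Q$, let $f_Q$ be
its average and let $D(f)$ be the sum of $(f(y)-f(y'))^2$ over the edges of the
grid. We use three standard inequalities, with constants depending on $d$:
\begin{align}
\textstyle\sum_y(f(y)-f_Q)^2&\lesssim R^2D(f),\label{eq:poinc}\\
\textstyle\max_y(f(y)-f_Q)^2&\lesssim g_d(R)\,D(f),\label{eq:res}\\
\textstyle\big(\sum_y|f(y)-f_Q|^6\big)^{1/3}&\lesssim D(f)\qquad\text{if }d=3.\label{eq:sob}
\end{align}
Here $g_1(R)=R$, $g_2(R)=\log R$, and $g_d(R)=1$ for $d\ge3$. These are the
Poincar\'e inequality, the bound on effective resistances in a grid, and the
Sobolev inequality; see \cite{CRRST,LP,SC}. Applying \eqref{eq:poinc} in boxes
of side about $s$ gives the Nash inequality \cite{DS}
\begin{equation}\label{eq:nash}
\textstyle\sum f^2\lesssim s^2D(f)+s^{-d}\big(\sum|f|\big)^2\qquad(0<s\le R),
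\end{equation}
which is trivial for $s\le1$.

For a simplicial complex $X$, let $L(X)$ be the set of vectors $m$ of
non-negative integers, indexed by the vertices, whose support is a face. Let
$L_N(X)$ consist of those whose sum $|m|$ is $N$. We write $L(\sigma)$ and
$L_N(\sigma)$ for the vectors supported in a face $\sigma$, and $e_K$ for a
unit vector. Two points $m$ and $m-e_K+e_{K'}$ form an \emph{edge} of $L_N(X)$
if they lie in a common $L_N(\sigma)$. We again write $D(f)$ for the sum of
squared differences over edges, and $f_\sigma$ for the average of $f$ over
$L_N(\sigma)$.

Inequalities \eqref{eq:poinc} and \eqref{eq:nash} also hold on $L_N(\sigma)$,
with $R=N$ and $d=|\sigma|-1$. Indeed, partial sums identify $L_N(\sigma)$ with
the weakly increasing tuples in $\{0,\dots,N\}^d$. Sorting maps the grid onto
this set, is at most $d!$-to-one, and maps edges to edges.

\section{From $H$-colourings to lattice points}\label{sec:lattice}

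Fix a multiple $b$ of $p$ and put $B=A^b$. From now on the level $\rho_K$ of a
phase $K$ means the spectral radius of $B|_{K\times K}$. Choose $\theta>1$ such
that distinct levels differ by a factor of at least $\theta$.

Under $\pi$, the colours $y=(y_1,\dots,y_N)$ of the skeleton have distribution
\[
\mu(y)\propto B(y_1,y_2)\cdots B(y_{N-1},y_N)\,h(y_N),
\]
where $h$ counts the colourings of the sites beyond the last skeleton site. The
function $h$ is bounded, and is at least $1$ on recurrent colours. Let $Y$ be
the support of $\mu$. A heat-bath move on $\Theta_i$ acts on $y$ as a heat-bath
move on $y_i$. For these $N$ single-site moves the form $\EE$ is
\[
\EE_Y(F)\asymp\sum\mu(y)(F(y)-F(y'))^2,
\]
where the sum is over pairs in $Y$ that differ in one entry.

The \emph{pattern} of $y$ records for each $i$ the phase of $y_i$, or the fact
that $y_i$ is transient. A \emph{break} is an index $i<N$ such that $y_i$ and
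$y_{i+1}$ are not in a common phase. Each phase occupies an interval of indices
and each transient colour appears at most once, so there are at most $3q$
breaks.

Let $X$ be the complex of all chains in $\PP$. Let $m(y)\in L(X)$ count the
entries of $y$ in each phase, so that $N-q\le|m(y)|\le N$. For $m\in L_N(X)$
the set $Y_m=\{y:m(y)=m\}$ is a Cartesian product of $N$ phases, listed in
increasing order. Define
\[
w(m)=\prod_K\rho_K^{m_K},\qquad W=\sum_{m\in L_N(X)}w(m),
\]
and let $\nu=w/W$ be the resulting distribution on $L_N(X)$.

\begin{lem}\label{lem:weights}
Let $Y^\circ$ be the set of $y\in Y$ with no transient entry.
\begin{enumerate}[(i)]
\item $\mu(F^2)\lesssim\EE_Y(F)+\mu(F^2\mathbf 1_{Y^\circ})$ for every $F$.
\item $\mu(Y_m)\asymp\nu(m)$ for $m\in L_N(X)$, and
$\mu(m(y)=m)\lesssim w(m)/W$ for all $m\in L(X)$.
\end{enumerate}
\end{lem}
\begin{proof}
For $y\notin Y^\circ$ let $y_i$ be the first transient entry. Using
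\eqref{eq:between}, replace it by a recurrent colour lying between $y_{i-1}$
and $y_{i+1}$, where $y_0$ means $y_1$ and $y_{N+1}$ means $y_N$. The result
$y^+$ lies in $Y$ and $\mu(y^+)\asymp\mu(y)$. If $1<i<N$ then $y_{i-1}$ and
$y_{i+1}$ are not in a common phase, since otherwise $y_i$ would belong to it.
So $i-1$ or $i$ is a break of $y^+$, and the map $y\mapsto y^+$ is
$O(1)$-to-one. At most $q$ applications of this map lead to $Y^\circ$. The
inequality $F(y)^2\le2(F(y)-F(y^+))^2+2F(y^+)^2$ now proves (i).

By the Perron--Frobenius theorem, the unnormalised weight of $Y_m$ is of order
$w(m)$. Part (i) with $F=1$ gives $\mu(Y^\circ)\gtrsim1$, which proves the
first claim of (ii). The second follows because the iterated map changes $m(y)$
by a bounded amount.
\end{proof}

For a colouring $x$ we write $m(x)$ for the vector of its skeleton.

\begin{lem}\label{lem:active}
In an $\ell$-bounded scan, each move changes $m(x)$ by at most $2\ell$ in the
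$1$-norm. For each pattern, only $O(1)$ of the blocks can change that pattern.
\end{lem}
\begin{proof}
The first claim is clear. Suppose that the $i$-th skeleton site lies in the
block, and that $i$ is more than $\ell$ away from $1$, from $N$ and from every
break. The nearest skeleton sites outside the block on either side are then in
one phase, and $y_i$ must stay in that phase. There are $O(1)$ other skeleton
sites, and each lies in at most $\ell$ blocks.
\end{proof}

\section{Lower bounds for any bounded scan}\label{sec:lower}

In this section $\M$ is any $\ell$-bounded scan, and we take $b=p$. For a
function $\phi$ on $L(X)$ or on $L(X_r)$, let $\osc\phi(m)$ be the maximum of
$|\phi(m)-\phi(m')|$ over the points $m'$ with $\|m-m'\|_1\le2\ell$. We say
that such points are \emph{near} $m$. Lemmas~\ref{lem:test}, \ref{lem:weights}
and~\ref{lem:active}, applied to $F(x)=\phi(m(x))$, give
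\begin{equation}\label{eq:ratio}
\Mix(\M)\gtrsim\frac{W\Var_\nu\phi}{\sum_{N-q\le|m|\le N}w(m)\,\osc\phi(m)^2}.
\end{equation}
The main task is to construct a function for each bottleneck.

\begin{lem}\label{lem:functions}
Let $(\sigma,i)$ be a bottleneck of level $r$. There is
$\psi:L(X_r)\to[0,1]$ with the following properties.
\begin{enumerate}[(i)]
\item $\psi=1$ on a constant fraction of $L_N(\sigma)$, and $\psi=0$ on a
constant fraction of $L_N(\sigma^*)$, where $\sigma^*$ is the root.
\item $\psi(0)=0$, and $\psi=0$ on $L(\sigma')$ for every absorbing flat chain
$\sigma'$ of level $r$.
\item $\sum_{m\in L_{N'}(X_r)}\osc\psi(m)^2\lesssim\kappa_{i-1}$ whenever
$N/3\le N'\le N$.
\end{enumerate}
\end{lem}
\begin{proof}
Put $j=\lceil i/3\rceil$, and note that $j+2\le|\sigma|\le q$. Let $\chi$ be
$0$ on the component of the root in $\Gamma_i$ and $1$ on all other vertices of
$\Gamma_i$.

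Write $m_{(k)}$ for the $k$-th largest coordinate of $m$ (zero if there is
none), and $m_\tau=\min_{K\in\tau}m_K$. Given values $a(\tau)\in\{0,1\}$ on the
faces of size $k$, define
\[
I_k[a](m)=\frac{\sum_{|\tau|=k}a(\tau)\,m_\tau}{\max\big(1,\sum_{|\tau|=k}m_\tau\big)} .
\]
Only faces $\tau\subseteq\supp m$ contribute. The numerator and denominator are
Lipschitz, and the denominator is at least $m_{(k)}$. Hence
\begin{equation}\label{eq:oscI}
\osc I_k[a](m)\lesssim1/(1+m_{(k)}).
\end{equation}
We use two further facts repeatedly. First, if $m_{(k)}>2\ell$ then the $k$
largest coordinates of $m$ are positive at every point near $m$. Second, for
$k\ge2$ the number of $m\in L_{N'}(X_r)$ with $m_{(k)}=s$ and
$m_{(k+d+1)}\le2\ell$ is $O(N^{k-2}(1+s)^d)$. For $k=1$ we use instead that
$m_{(1)}\gtrsim N$ and that $O(N^d)$ points have $m_{(d+2)}\le2\ell$. Below,
the common value of $\chi$ on an empty family is taken to be $0$.

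\medskip\noindent\emph{Case $i=3j-2$.}
For $|\tau|=j$, let $a(\tau)$ be the common value of $\chi$ on the faces of
size at least $j+2$ containing $\tau$. These faces are pairwise adjacent, so
$a$ is well defined. Put $\psi=I_j[a]$. If $m_{(j+2)}>2\ell$ then $\psi$ is
constant near $m$. By \eqref{eq:oscI}, the other points contribute to (iii) at
most a constant times
\[
\sum_{s\le N}N^{j-2}\frac{1+s}{(1+s)^2}\lesssim N^{j-2}\log N
\]
if $j\ge2$, and $N\cdot N^{-2}$ if $j=1$. Both are of order $\kappa_{i-1}$.

\medskip\noindent\emph{Case $i=3j-1$.}
For $|\tau|=j$, let $a(\tau)$ be the common value of $\chi$ on the faces of
size at least $j+3$ containing $\tau$. For $|\tau|=j+1$, let $a'(\tau)$ be its
common value on the faces of size at least $j+2$ containing $\tau$. Put
\[
\psi=(1-\eta)I_j[a]+\eta I_{j+1}[a'],\qquad
\eta(m)=\min\Big(1,\frac{\log(1+m_{(j+1)})}{\log\sqrt N}\Big).
\]
Write $s=m_{(j+1)}$. All $(j+1)$-subsets of a face have the same value of $a'$,
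so $I_{j+1}[a']$ is constant near $m$ if $s>2\ell$. Thus $\psi$ is constant
near $m$ if $s>2\sqrt N$. It is also constant near $m$ if $m_{(j+3)}>2\ell$,
since then both interpolations equal $\chi(\supp m)$. At the remaining points,
\[
\osc\psi(m)\lesssim\frac1{(1+s)\log N}+\frac1{1+m_{(j)}} ,
\]
where for $s\le2\ell$ we used that $\eta\lesssim1/\log N$ near $m$. The squares
of the first term sum to at most a constant times
\[
\sum_{s\le2\sqrt N}\frac{N^{j-1}(1+s)}{(1+s)^2\log^2N}\lesssim\frac{N^{j-1}}{\log N}.
\]
The squares of the second term sum to $O(1/N)$ if $j=1$. If $j\ge2$ they sum to
at most a constant times
\[
\sum_{t\le N}N^{j-2}\,\frac{\min(1+t,\sqrt N)^2}{(1+t)^2}\lesssim N^{j-3/2}.
\]
The total is $O(\kappa_{i-1})$.

\medskip\noindent\emph{Case $i=3j$.}
Here the coefficients depend on $m$. For $|\tau|=j$ with
$\tau\subsetneq\supp m$, consider the component of the link of $\tau$ that
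contains $(\supp m)\setminus\tau$. Let $a(\tau,m)$ be the common value of
$\chi$ on the faces $\sigma'\supseteq\tau$ of size at least $j+3$ for which
$\sigma'\setminus\tau$ lies in this component. For all other $\tau$ put
$a(\tau,m)=0$. Define $\psi(m)=I_j[a(\cdot,m)](m)$.

If $m_{(j+3)}>2\ell$ then $\psi$ is constant near $m$. There are $O(N^{j-1})$
points with $m_{(j+1)}\le2\ell$, and each contributes at most $1$. For any
other $m$ and any $m'$ near it, the two supports share at least $j+1$ vertices.
Hence $a(\tau,m)=a(\tau,m')$ if $\tau$ lies in both supports. For every other
$\tau$ we have $m_\tau,m'_\tau\le2\ell$. So \eqref{eq:oscI} still holds for
$\psi$ at $m$. These points contribute
$O(\sum_{s\le N}N^{j-2})$ if $j\ge2$, and $O(N^2\cdot N^{-2})$ if $j=1$. The
total is $O(N^{j-1})=O(\kappa_{i-1})$.

\medskip
It remains to check (i) and (ii). In all three cases, if $\sigma'$ is a vertex
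of $\Gamma_i$ then $\psi=\chi(\sigma')$ at each point of $L(\sigma')$ whose
coordinates on $\sigma'$ are all at least $\sqrt N$. This gives (i). If
moreover $|\sigma'|\ge j+3$ and $\chi(\sigma')=0$, then $\psi$ vanishes on the
whole of $L(\sigma')$. Since $|Z|\ge j+3$, this applies to every face
containing $Z$. Together with $\psi(0)=0$, which is clear, this gives (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Case (c).} Let $(\sigma,i)$ be a bottleneck of level $r$, and take $\psi$
from Lemma~\ref{lem:functions}. For $m\in L(X)$ put $\phi(m)=\psi(m^r)$, where
$m^r$ is the restriction of $m$ to the phases of level $r$.

The set $\{\phi=1\}$ in $L_N(X)$ has $w$-weight $\Omega(r^NN^{|\sigma|-1})$.
The same is true of $\{\phi=0\}$. At the highest level this holds because the
root is at least as large as $\sigma$. At any other level it holds because
$\phi(Ne_K)=0$ for a phase $K$ of the highest level. Therefore
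$W\Var_\nu\phi\gtrsim r^NN^{|\sigma|-1}$.

If $m$ has a positive coordinate above level $r$, then $\supp m^r$ is empty or
absorbing, and $\phi(m)=0$. So $\osc\phi(m)\ne0$ only if the coordinates above
level $r$ sum to at most $2\ell$. Suppose that those below level $r$ sum to
$s$. Then $w(m)\lesssim r^N\theta^{-s}$, and there are $O((1+s)^q)$ choices for
the coordinates outside level $r$. By Lemma~\ref{lem:functions}(iii), the terms
with $s\le N/2$ contribute $O(r^N\kappa_{i-1})$ to the denominator of
\eqref{eq:ratio}. The other terms contribute $r^Ne^{-\Omega(N)}$. Hence
$\Mix(\M)\gtrsim n^{|\sigma|-1}/\kappa_{i-1}$.

We must also prove $\Mix(\M)\gtrsim n^2$. Take a non-absorbing flat chain with
at least two members, and extend it to a maximal flat chain $\sigma$. This is a
maximal face of $X_r$, where $r$ is its level. Put $\psi(m)=m_\sigma/N$. This
function satisfies Lemma~\ref{lem:functions}(ii). Its oscillation is $O(1/N)$
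and vanishes except near $L(\sigma)$, so the sum in (iii) is
$O(N^{|\sigma|-3})$. Its variance under the uniform distribution on
$L_N(\sigma)$ is $\Omega(1)$, so again
$W\Var_\nu\phi\gtrsim r^NN^{|\sigma|-1}$. The calculation above now gives the
bound.

\emph{Case (d).} Let $\PP'$ be one component of the disconnected poset of
phases of level at least $r$. Let $\phi(m)$ be $1$ if $\supp m$ meets $\PP'$,
and $0$ otherwise. Each value is taken at a point $Ne_K$ of weight at least
$r^N$, so $W\Var_\nu\phi\gtrsim r^N$. A chain meets at most one component of
this poset. Hence $\osc\phi(m)\neq0$ only if the coordinates of level at least
$r$ sum to at most $2\ell$. Such points have weight $O((r/\theta)^N)$, and
there are polynomially many of them. Now apply \eqref{eq:ratio}.

\emph{Case (b).} The phases of the highest level form a connected poset with no
chain of size two, so there is only one, say $K^*$. By Lemma~\ref{lem:weights},
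$m_{K^*}\ge N/2$ with $\pi$-probability $1-o(1)$. Start the scan from a
colouring with $m=Ne_K$, where $K\ne K^*$.

Every move leaves the colouring unchanged with probability at least
$q^{-\ell}$. By Lemma~\ref{lem:active}, after each change of pattern there is
therefore probability $\Omega(1)$ that no further change occurs in the current
scan. So the expected number of changes in a scan is $O(1)$, and after $t$
scans the expectation of $m_{K^*}$ is $O(t)$. Markov's inequality gives
$\Mix(\M)\gtrsim n$.
\end{proof}

\section{Matching upper bounds for any scan order}\label{sec:upper}

Recall that $\M_b$ acts on the skeleton as a single-site scan for $\mu$. After
one scan, the remaining sites have their correct conditional distribution given
the skeleton. This is because each gap in the skeleton is resampled whenever
one of its endpoints is. It is therefore enough to study the scan on $Y$.

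For a phase $K$ we have $B|_{K\times K}=(A^p|_{K\times K})^{b/p}$. By the
Perron--Frobenius theorem there are positive vectors $\alpha,\beta$ such that
\begin{equation}\label{eq:rankone}
B(u,v)=(1+o(1))\,\rho_K\,\alpha(u)\beta(v)\qquad(u,v\in K)
\end{equation}
as $b\to\infty$. Consider a distribution on a product set whose weight is a
product of such factors, between consecutive sites, and of positive single-site
factors. For large $b$, changing one neighbour of a site changes the
conditional distribution at that site by at most $1/4$ in total variation. This
is Dobrushin's condition, and it has two standard consequences.
\begin{itemize}
\item Path coupling gives $\Var F\le2\,\EE(F)$ for the single-site moves
\cite[Chapters 13 and 14]{LP}.
\item If each move is coupled optimally, a scan in any order halves the largest
probability of disagreement at a site. So the scan mixes in $O(\log N)$ scans
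\cite{DGJ2}.
\end{itemize}

The next lemma reduces the problem to $L_N(X)$. It is a decomposition argument
in the spirit of~\cite{JSTV}. We write $D_\nu(f)$ for the sum of
$\nu(m)(f(m)-f(m'))^2$ over ordered pairs $(m,m')$ forming an edge of $L_N(X)$.

\begin{lem}\label{lem:transfer}
Let $F$ be a function on $Y$, and put $f(m)=\mu(F\mid Y_m)$ for $m\in L_N(X)$.
Then $\mu(F^2)\lesssim\EE_Y(F)+\nu(f^2)$ and $D_\nu(f)\lesssim\EE_Y(F)$.
\end{lem}
\begin{proof}
Let $\mu_m=\mu(\cdot\mid Y_m)$. Deleting $h$ and the factors at the breaks
changes $\mu_m$ by a bounded factor, and gives a distribution satisfying
Dobrushin's condition. Hence
\begin{equation}\label{eq:fibre}
\sum_m\nu(m)\Var_{\mu_m}F\lesssim\EE_Y(F).
\end{equation}
With Lemma~\ref{lem:weights}, this proves the first claim.

Let $(m,m')$ be an edge, with $m'=m-e_K+e_{K'}$. The patterns of $Y_m$ and
$Y_{m'}$ differ in at most $q$ positions. Define $\Phi:Y_m\to Y_{m'}$ by
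writing a fixed colour of the new phase in each of these positions. The image
of $\mu_m$ has bounded density with respect to $\mu_{m'}$, so
\[
(f(m)-f(m'))^2\lesssim\mu_m\big((F-F\circ\Phi)^2\big)+\Var_{\mu_{m'}}F .
\]
Multiply by $\nu(m)$ and sum over edges. The second terms are bounded by
\eqref{eq:fibre}. For the first terms, make the changes one at a time, from
right to left if $K\prec K'$ and from left to right otherwise. Every
intermediate sequence lies in $Y^\circ$ and has comparable weight. It
determines $m$, $m'$ and the original sequence up to $O(1)$ possibilities. So
these terms also sum to $O(\EE_Y(F))$.
\end{proof}

We now show that the capacities in the table are attained.

\begin{lem}\label{lem:capacity}
Let $f$ be a function on $L_N(X_r)$. If $\sigma$ and $\sigma'$ lie in one
component of $\Gamma_i$, then $(f_\sigma-f_{\sigma'})^2\lesssim D(f)/\kappa_i$.
\end{lem}
\begin{proof}
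We may assume that $\sigma$ and $\sigma'$ are adjacent. Let
$R=\lfloor N/(2q+1)\rfloor$. Given a face $\tau$ of size $k\ge1$, fix
$K_0\in\tau$ and let $U=\{0,\dots,R\}^{\tau\setminus\{K_0\}}$. Write $(u,z)$
for the point with coordinates $u\in U$ on $\tau\setminus\{K_0\}$, coordinates
$z$ outside $\tau$, and the rest of the total $N$ on $K_0$. Let $D_u$ be the
part of $D(f)$ that comes from edges along which the coordinates on
$\tau\setminus\{K_0\}$ stay equal to $u$. Then $\sum_uD_u\le D(f)$ and
$|U|\asymp N^{k-1}$.

Suppose that $\sigma\supseteq\tau$ has size $k+d$ with $d\ge1$, and let
$Q=\{0,\dots,R\}^{\sigma\setminus\tau}$. Let $a_\sigma(u)$ be the average of
$f(u,\cdot)$ over $Q$, and let $a_\sigma$ be the average of $a_\sigma(u)$ over
$U$. The set $U\times Q$ is a constant fraction of $L_N(\sigma)$, so
\eqref{eq:poinc} gives
\begin{equation}\label{eq:bulk}
(f_\sigma-a_\sigma)^2\lesssim N^{3-k-d}D(f).
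\end{equation}
By \eqref{eq:res} we have $(a_\sigma(u)-f(u,0))^2\lesssim g_d(N)D_u$. Let
$a_\tau$ be the average of $f(u,0)$ over $U$, which does not depend on
$\sigma$. Averaging over $u$, and using \eqref{eq:bulk} and
$N^{2-d}\le g_d(N)$, we get
\[
(f_\sigma-a_\tau)^2\lesssim g_d(N)N^{1-k}D(f).
\]
Apply this to both $\sigma$ and $\sigma'$ with a common subface $\tau$. For
$i=0$ take $k=1$ and $d\ge1$. For $i=3j-2$ take $k=j$ and $d\ge2$. For $i=3j-1$
take either $k=j+1$ and $d\ge1$, or $k=j$ and $d\ge3$. This proves the lemma
for these values of $i$.

Now let $i=3j$. Take $\tau$ as in the definition of adjacency, and a path
$K_1,\dots,K_t$ in its link with $K_1\in\sigma$ and $K_t\in\sigma'$. We may
replace $\sigma$ by a subface of size $j+3$ containing $\tau\cup\{K_1\}$, since
the two are adjacent in $\Gamma_{3j+1}$, which has been dealt with. We treat
$\sigma'$ in the same way. Thus $k=j$ and $d=3$. For each $u$ and each
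$1\le s\le R$, compare $a_\sigma(u)$ with $a_{\sigma'}(u)$ through the values
\[
f(u,se_{K_1}),\ f(u,se_{K_2}),\ \dots,\ f(u,se_{K_t}).
\]
Consecutive points in this list are joined by a path of $s$ edges, and the
paths for different $s$ are disjoint. So, for consecutive vertices $K,K'$,
\[
\sum_{s=1}^R\frac{(f(u,se_K)-f(u,se_{K'}))^2}{s}\le D_u .
\]
By H\"older's inequality and \eqref{eq:sob},
\[
\sum_{s=1}^R\frac{(f(u,se_{K_1})-a_\sigma(u))^2}{s}
\le\Big(\sum_{z\in Q}|f(u,z)-a_\sigma(u)|^6\Big)^{1/3}
\Big(\sum_{s\ge1}s^{-3/2}\Big)^{2/3}\lesssim D_u ,
\]
and the same holds for $K_t$ and $\sigma'$. Together these give
$(a_\sigma(u)-a_{\sigma'}(u))^2\log R\lesssim D_u$. Averaging over $u$ and
using \eqref{eq:bulk} completes the proof.
\end{proof}

For a non-empty flat chain $\sigma$, put $v_\sigma=\nu(L_N(\sigma))$. For an
integer $k$, let $\delta(k)$ be the distance from $k$ to the set of the numbers
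$\log_2(1/v_\sigma)$. This set has $O(1)$ elements.

\begin{lem}\label{lem:functional}
\begin{enumerate}[(i)]
\item For every $F$ we have $\Var_\mu F\lesssim T\,\EE_Y(F)$, where $T=1$ in
case (b), $T=T(n)$ in case (c), and $T=e^{O(n)}$ in case (d).
\item If $0\le F\le2^k$ and $\mu(F)\le1$, then
\[
\mu(F^2)\lesssim\big(1+2^{-\delta(k)/q}N^2\big)\EE_Y(F)+2^{k-\delta(k)/2}.
\]
\end{enumerate}
\end{lem}
\begin{proof}
By Lemma~\ref{lem:transfer} it suffices to prove both statements for a function
$f$ on $L_N(X)$, with $\nu$ and $D_\nu$ in place of $\mu$ and $\EE_Y$. In (ii)
we then have $0\le f\le2^k$ and $\nu(f)\lesssim1$.

We begin with an observation about uphill paths. Suppose that each point $m$ of
some set is joined to a point $\bar m$ by a path along which $w$ strictly
increases. Each step then multiplies $w$ by at least $\theta$. At most
$(2s+1)^q$ of the paths reach a given point $z$ after exactly $s$ steps, and
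they start at points of weight at most $\theta^{-s}w(z)$. Using
$(\sum_{s\ge1}c_s)^2\le2\sum_s s^2c_s^2$, we obtain
\begin{equation}\label{eq:uphill}
\sum_m\nu(m)(f(m)-f(\bar m))^2\lesssim D_\nu(f),\qquad
\sum_{m:\,\bar m=z}\nu(m)\lesssim\nu(z).
\end{equation}
If all the paths have length $N$, the second bound improves to
$e^{-\Omega(N)}\nu(z)$.

Let $V_r$ be the sum of $\nu(m)f(m)^2$ over the points whose support is flat of
level $r$. Any point can be joined to a point with flat support, by moving
units from the lower levels to a phase of the highest level in its support. So
\eqref{eq:uphill} gives
\begin{equation}\label{eq:flat}
\nu(f^2)\lesssim D_\nu(f)+\sum_rV_r .
\end{equation}

We prove (i) first. In case (d) it holds because $L_N(X)$ is connected, has
polynomial size, and has $\nu(m)\ge e^{-O(N)}$ everywhere.

Consider case (c). We claim that, for every function $f$ on $L_N(X_r)$ and
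every flat chain $\sigma$ of level $r$ with $|\sigma|\ge2$,
\begin{equation}\label{eq:face}
\sum_{m\in L_N(\sigma)}(f(m)-f_{\sigma^*})^2\lesssim T\,D(f),
\end{equation}
where $\sigma^*$ is the root. By \eqref{eq:poinc} and Lemma~\ref{lem:capacity},
it is enough to find $i$ such that $\sigma$ is joined to the root in $\Gamma_i$
and $n^{|\sigma|-1}/\kappa_i\le T$. The face $\sigma$ is a vertex of
$\Gamma_0,\dots,\Gamma_{i_0}$, where $i_0$ is the index with
$\kappa_{i_0}=n^{|\sigma|-3}$. If it is joined to the root in all of these,
take $i=i_0$. Otherwise take the least $i$ for which $(\sigma,i+1)$ is a
bottleneck. This proves \eqref{eq:face}.

Subtract a constant from $f$ so that its average over the root of the highest
level is zero. Since $\nu$ is constant on the points with flat support of a
given level, \eqref{eq:face} gives $V_r\lesssim TD_\nu(f)$ at the highest
level.

For a lower level $r$, let $V_r'$ be the part of $V_r$ that comes from points
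with absorbing support. Restrict $f$ to the points with flat support of level
$r$, and extend it by zero to $L_N(X_r)$. The extension has average zero on the
root $Z$. An edge from an old point to a new point starts at a point with
absorbing support. Also, a phase of level $r$ that lies in no flat chain of
size two is absorbing. So \eqref{eq:face} gives
$V_r\lesssim T(D_\nu(f)+V_r')$. From a point with absorbing support we can move
all $N$ units to one phase of higher level. By \eqref{eq:uphill},
\begin{equation}\label{eq:absorb}
V_r'\lesssim D_\nu(f)+e^{-\Omega(N)}\sum_{r'>r}V_{r'} .
\end{equation}
Since $T$ is polynomially bounded, downward induction on $r$ gives
$V_r\lesssim TD_\nu(f)$ at every level. Now (i) follows from \eqref{eq:flat}.

In case (b) the same normalisation makes $V_r=0$ at the highest level. At lower
levels every non-empty flat chain is absorbing. For a single phase this holds
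because it is comparable with another phase of the same or a higher level. So
$V_r=V_r'$, and (i) follows from \eqref{eq:flat} and \eqref{eq:absorb}.

For (ii), write $\delta=\delta(k)$ and let $\sigma$ be a non-empty flat chain.
Either $v_\sigma\le2^{-k-\delta}$ or $v_\sigma\ge2^{-k+\delta}$. In the first
case $L_N(\sigma)$ contributes at most $2^{2k}v_\sigma\le2^{k-\delta}$ to
\eqref{eq:flat}. In the second case apply \eqref{eq:nash} with
$s=2^{-\delta/(2q)}N$. Each point of $L_N(\sigma)$ has measure of order
$v_\sigma N^{-d}$, where $d=|\sigma|-1\le q$. So the contribution is at most a
constant times
\[
s^2D_\nu(f)+(N/s)^d/v_\sigma\le2^{-\delta/q}N^2D_\nu(f)+2^{k-\delta/2}.
\]
This bound is immediate when $d=0$, and (ii) follows.
\end{proof}

Part (i) alone would bound the mixing time in case (c) only by $O(nT(n))$. We
remove the extra factor $n$ by repeatedly truncating the density.

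\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Case (a).} Let $\PP=\{K\}$. By \eqref{eq:between}, a colour of $K$ lies
between $y_1$ and $y_2$, and another lies between $y_{N-1}$ and $y_N$. So
$y_2,\dots,y_{N-1}\in K$, and $Y$ is a product set. For the same reason, if
$u\preceq v\in K$ then $B(u,v)=\sum_{u'\in K}A^p(u,u')A^{b-p}(u',v)$. Thus the
first factor of $\mu$ also has the form \eqref{eq:rankone}, and by symmetry so
does the last. Dobrushin's condition holds for large $b$, which gives
$O(\log n)$ scans.

\emph{Cases (b) and (d).} Densities with respect to $\mu$ evolve under a
product $S$ of the single-site projections. Each projection commutes with all
but two of the others. By Lemmas~\ref{lem:DL} and~\ref{lem:functional}(i), each
scan divides the variance by $1+\Omega(1/T)$. The initial variance is
$e^{O(n)}$, so $O(nT)$ scans suffice.

\emph{Case (c).} We follow a non-negative function $F$ that is at most the true
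density. Initially it equals the density, which is at most $2^{k_1}$ for some
$k_1=O(N)$. We run stages $k=k_1,k_1-1,\dots,k_0+1$. Stage $k$ starts with
$F\le2^k$, runs $t_k$ scans, and replaces $F$ by $\min(S^{t_k}F,2^{k-1})$. The
mass lost in this truncation is at most $2^{1-k}\|S^{t_k}F\|^2$.

At the start of the stage $\|F\|^2\le2^k$. By Lemma~\ref{lem:DL} there is
$1\le s\le t_k$ with $\EE_Y(S^sF)\le4\cdot2^k/t_k$. We apply
Lemma~\ref{lem:functional} to $S^sF$, and use $\|S^{t_k}F\|\le\|S^sF\|$. The
constants $k_0$, $\delta_0$ and $\Lambda$ will be chosen below.
\begin{itemize}
\item If $\delta(k)\ge\delta_0$, take
$t_k=\lceil\Lambda(N+2^{-\delta(k)/(2q)}N^2)\rceil$. By part (ii), the loss is
at most a constant times
\[
\frac1{\Lambda N}+\frac{2^{-\delta(k)/(2q)}}{\Lambda}+2^{-\delta(k)/2}.
\]
\item If $\delta(k)<\delta_0$, take $t_k=\lceil\Lambda T\rceil$. By part (i),
the loss is $O(2^{-k}+1/\Lambda)$.
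\end{itemize}
Each interval of length one contains $\delta(k)$ for only $O(1)$ values of $k$.
The total loss is therefore $O(2^{-\delta_0/2}+2^{-k_0}+\delta_0/\Lambda)$.
Choose $\delta_0$ and $k_0$, and then $\Lambda$, so that it is at most $1/8$.
The total number of scans is $O(N^2+T)=O(T)$.

After the last stage $F\le2^{k_0}$. Another $O(T)$ scans bring $F$ within $1/8$
of its mean in $L^1(\mu)$. This mean is at least $7/8$, so the true density is
within $3/8$ of $1$ in $L^1(\mu)$. The total variation distance is then less
than $1/4$.
\end{proof}

\section{Examples for directed and undirected $H$}\label{sec:examples}

Recall that Theorem~\ref{thm:examples} asks for an example of each order. To
pass to undirected graphs we use a standard replacement construction. For a
directed graph $G$, let $G*J$ be the undirected graph obtained by replacing
each arc with a copy of $J$, whose two terminals are identified with the tail
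and the head of the arc.

\begin{lem}[see Hell and Ne\v set\v ril {\cite[Chapter 4]{HN}}]\label{lem:rigid}
There is a finite connected graph $J$ with two terminals that has the following
property. For all directed graphs $G$ and $H$ without loops or isolated
vertices, every homomorphism $G*J\to H*J$ is induced by a unique homomorphism
$G\to H$, with each copy of $J$ mapped identically onto a copy of $J$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:examples}]
By Theorems~\ref{thm:lower} and~\ref{thm:upper}, for the first claim we only
have to identify the case and compute $T(n)$.

Take a looped colour with arcs to both vertices of a complete looped directed
graph on two vertices. This is case (b), of order $n$. With two disjoint copies
of the latter graph we are in case (d), of order $e^{\Theta(n)}$.

In the remaining examples $E$ is a partial order, including its loops. Every
colour is then a phase of level $1$, we are in case (c), and the only complex
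is the complex of all chains.

First take $o<a_1<\dots<a_k$ and $o<b_1<\dots<b_k$. There are two maximal
faces, of size $k+1$, and they share only $o$. If $k=1$ there is no bottleneck,
and $T=n^2$. If $k=2$ then $\Gamma_1$ is connected and $\Gamma_2$ separates the
two faces, so $T=n^2/\kappa_1=n^2\log n$. If $k\ge3$ then $\Gamma_1$ and
$\Gamma_2$ are connected. The link of $o$ is disconnected, so $\Gamma_3$
separates the two faces, and $T=n^k/\kappa_2=n^k$.

Next, for $k\ge3$, add the single relation $a_1<b_k$. This adds the maximal
face $\{o,a_1,b_k\}$ and connects the link of $o$. Now $\Gamma_1$, $\Gamma_2$
and $\Gamma_3$ are connected, while $\Gamma_4$ separates the two large faces.
Hence $T=n^k/\kappa_3=n^k/\log n$. For $k=3$ this example has seven colours.

Finally, for $k\ge3$, take $a_0<\dots<a_k$, $b_0<\dots<b_k$ and $a_0<o<b_k$.
There are two disjoint faces of size $k+1$, and the triangle $\{a_0,o,b_k\}$
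meets each in one vertex. Here $\Gamma_1$ is connected and $\Gamma_2$ separates
the two large faces, so $T=n^k/\kappa_1=n^k\log n$.

For the second claim, replace each of these $H$ by its categorical product with
the complete loopless directed graph on three vertices. This removes all loops.
For $p\ge2$ it leaves the poset unchanged and multiplies all levels by the same
factor. Put $H'=H*J$. By Lemma~\ref{lem:rigid}, the $H'$-colourings of $G_n$
correspond bijectively to the $H$-colourings $x$ of the directed path.

The colour of the $i$-th terminal of $G_n$ records exactly $x_i$. The colour of
an inner vertex of the $i$-th copy of $J$ records exactly $(x_i,x_{i+1})$. So a
heat-bath move on a set of vertices of $G_n$ is a heat-bath move on some of the
sites whose terminals lie in that set. Conversely, a move on a set of sites is
a move on their terminals together with the inner vertices of the adjacent
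copies of $J$. Bounded scans for the two problems therefore correspond, and the
optimal orders are equal.
\end{proof}

\end{document}
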